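\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\C}[1]{\mathcal{C}(#1)}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\TX}{\mathcal{T}(\mathcal{X})}

\title{On the Input Distribution of Two-Input Systems\\ with a Flat Output in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth affine input systems with two inputs and an arbitrary drift, at generic points. Suppose that such a system has a flat output, of any order, with one component in closed form. This means that the component is Liouvillian in the inputs and their derivatives, while its dependence on the state is arbitrary. We prove that the derived flag of the input distribution then grows by at most one dimension per step. Conversely, every distribution with this growth occurs for some drift. More generally, for outputs with one component in closed form, the excess growth of the derived flag is a lower bound for the dimension of the internal dynamics. Without the closed form assumption, we prove the first nontrivial growth condition for all $(x,u)$-flat systems.
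\end{abstract}

\section{Introduction}

A control system is flat if its state and input can be expressed by an output $y=\varphi(x,u,\dot u,\ldots)$, with as many components as there are inputs, and finitely many time derivatives of this output \citep{FLMR95}. Showing that a system is not flat is difficult, because outputs of every order have to be excluded. The general characterizations of \cite{ABMP95} and \cite{Levine11} do not lead to a finite test. The ruled manifold criterion of \cite{Sluis93} and \cite{Rouchon94} is independent of the order, but every affine input system (AI-system) satisfies it.

For two inputs, complete answers are known under restrictions on the order of the output or on the linearizing feedback. \cite{Pomet97} treats $(x,u)$-flatness with four states, and higher orders are studied in \cite{AP07}. Linearization by one or two prolongations is characterized in \cite{NR16} and \cite{GKS21}. For longer sequences of prolongations see \cite{CH20} and \cite{NRL25}. Outputs which depend on derivatives of the inputs cannot be avoided in general \citep{GKS22}.

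For driftless two-input systems no such restriction is needed. By a theorem of \cite{MR94}, which has its roots in \cite{Hilbert12} and \cite{Cartan14}, such a system is flat exactly if it can be put into chained form. Several flat normal forms with drift are built around this form. Among them are the extended chained form \citep{SPR15,LNR16} and the triangular form of \cite{GKS20a}, see also \cite{GKS20b}. Their characterizations ask that a certain derived flag grows by one dimension per step, and that the drift is compatible with this flag. They are sufficient conditions for flatness. They leave open whether the growth condition belongs to these particular normal forms or to flatness itself. Could a suitable drift make a system flat although its input vector fields are not chained?

In this paper we show that it cannot, provided that one component of the flat output is in closed form with respect to the inputs. There is no restriction on the drift, the number of states, the order of the output, or its second component. The assumption holds for all $x$-flat outputs, for all algebraic outputs as in the original definition of flatness, and for all outputs which are elementary functions of the inputs and their derivatives. For these outputs we obtain a necessary condition which is checked by computing Lie brackets, and we determine exactly which input distributions are possible. The condition is a special case of a lower bound for the dimension of the internal dynamics. To our knowledge, it was previously known only for driftless systems and for special classes such as those above. We have not been able to remove the closed form assumption completely. Theorem \ref{thm:xu} states what we can prove without it.

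\section{Notation}

We consider AI-systems
\begin{equation}\label{eq:sys}
\dot x=a(x)+b_1(x)u^1+b_2(x)u^2
\end{equation}
on an $n$-dimensional manifold $\mathcal X$, with smooth vector fields and with $b_1,b_2$ linearly independent. The system obtained by putting $a=0$ is called the \emph{driftless part}. The \emph{input distribution} is $D=\Span{b_1,b_2}$. Its derived flag is given by $D^{(0)}=D$ and $D^{(l+1)}=D^{(l)}+[D^{(l)},D^{(l)}]$, and ends with the involutive closure $\overline D$. All $D^{(l)}$ are assumed to have constant dimension. For a distribution $E$, we write $E^\perp$ for the annihilator and $\C E$ for the Cauchy characteristic distribution. All statements are local and concern generic points.

Time derivatives of $u$ and of outputs are indicated by subscripts, so $u_r$ is the $r$-th derivative of $u$. Every function depends on finitely many of the variables $x,u,u_1,\ldots$ Its time derivative is the Lie derivative along
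\[
v=a+v_0,\qquad v_0=u^1b_1+u^2b_2+\sum_{r\ge0}\bigl(u^1_{r+1}\partial_{u^1_r}+u^2_{r+1}\partial_{u^2_r}\bigr).
\]
The vector field $v_0$ gives the time derivative for the driftless part. We put
\[
H_0=\Span{\D x},\qquad H_l=\Span{\D x,\D u,\ldots,\D u_{l-1}},
\]
so that $\dim H_l=n+2l$. For both $\Lie=\Lie_v$ and $\Lie=\Lie_{v_0}$ we have
\begin{equation}\label{eq:H}
H_l+\Lie H_l=H_{l+1}\quad(l\ge0),\qquad
\Lie(H_l\setminus H_{l-1})\subset H_{l+1}\setminus H_l\quad(l\ge1).
\end{equation}

\section{Known results}\label{se:known}

Suppose that
\begin{equation}\label{eq:growth}
\dim D^{(l+1)}\le\dim D^{(l)}+1\qquad\text{for all }l\ge0,
\end{equation}
and let $k=\dim\overline D$. Then, around a generic point, there are coordinates $(\xi^1,\ldots,\xi^{n-k},z^1,\ldots,z^k)$ in which
\begin{equation}\label{eq:chained}
D=\Span{\partial_{z^k},\ \partial_{z^1}+z^3\partial_{z^2}+\ldots+z^k\partial_{z^{k-1}}}.
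\end{equation}
This is the chained form on the leaves of $\overline D$, see \cite{Cartan14} and \cite{MR94}. For $k=2$ it reduces to $\Span{\partial_{z^2},\partial_{z^1}}$. From \eqref{eq:chained} one reads off that
\begin{equation}\label{eq:cauchy}
\C{D^{(l)}}=\Span{\partial_{z^k},\ldots,\partial_{z^{k-l+1}}}\subset D^{(l-1)},\qquad 1\le l\le k-3.
\end{equation}

The theorem of \cite{MR94} says that the driftless part is flat if and only if \eqref{eq:growth} holds and $k=n$. According to \cite{LR12}, for $n\ge3$ every flat output $\varphi(x)$ of such a driftless system satisfies
\begin{equation}\label{eq:LR}
\C{D^{(n-3)}}\subset\bigl(\Span{\D\varphi^1,\D\varphi^2}\bigr)^\perp\subset D^{(n-3)}.
\end{equation}

The triangular form of \cite{GKS20a} has a block in extended chained form, with integrator chains attached to its top variables and two chains of equal length $n_3$ at its inputs. If $D$ is not involutive, then $n_3=0$, and \eqref{eq:growth} is item (b) of the theorem which characterizes that form. The results of this section are used for the corollaries and examples, but not for the proof of our main theorem.

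\section{Outputs with a component in closed form}\label{se:outputs}

An \emph{output} is a pair $\varphi=(\varphi^1,\varphi^2)$ of smooth functions of $x,u,\ldots,u_q$, for some $q$, defined on a nonempty open set. The first definition is the smooth version of the defect of \cite{FLMR95}.

\begin{defn}\label{def:defect}
An output $\varphi$ has \emph{defect at most $\delta$} if there are functions $\zeta=(\zeta^1,\ldots,\zeta^\delta)$ of $x,u,u_1,\ldots$ such that $x$, $u$ and $\dot\zeta$ are locally smooth functions of $\zeta,\varphi,\varphi_1,\ldots,\varphi_r$ for some $r$. It is a \emph{flat output} if this holds with $\delta=0$.
\end{defn}

Thus $\zeta$ is the state of the internal dynamics. A system is $x$-flat or $(x,u)$-flat if it has a flat output which depends only on $x$ or only on $(x,u)$, respectively. We will use Definition \ref{def:defect} only through its consequence
\begin{equation}\label{eq:rel}
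\D x,\ \D u,\ \D\dot\zeta\ \in\ \Span{\D\zeta,\D\varphi,\ldots,\D\varphi_r}.
\end{equation}

\begin{defn}\label{def:closed}
A function of $x,u,\ldots,u_q$ is \emph{in closed form} if it is the last member of a sequence $t_1,\ldots,t_s$ of smooth complex-valued functions of these variables with the following property. Let $\mathcal R_{i}$ be the set of rational expressions in $u,\ldots,u_q,t_1,\ldots,t_{i}$, with nonvanishing denominators, whose coefficients are arbitrary smooth complex-valued functions of $x$. For each $i$, one of the following holds:
\begin{enumerate}
\item[(i)] $t_i$ is a root of a monic polynomial with coefficients in $\mathcal R_{i-1}$;
\item[(ii)] the coefficients of $\D t_i$ belong to $\mathcal R_{i-1}$;
\item[(iii)] $t_i\ne0$, and the coefficients of $\D t_i/t_i$ belong to $\mathcal R_{i-1}$.
\end{enumerate}
\end{defn}

These are the Liouvillian functions of the inputs and their derivatives, over the smooth functions of the state. Every smooth function of $x$ is in closed form. At generic points, so is every expression built from such functions and from $u,\ldots,u_q$ by algebraic operations, exponentials, logarithms, trigonometric functions and inverse trigonometric functions.

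As a motivating example, consider a ball which rolls between two plates. The state space is $\mathbb R^2\times SO(3)$, and in suitable coordinates $(p^1,p^2)$ of the plane the model reads
\begin{equation}\label{eq:ball}
\dot x=a(x)+(\partial_{p^1}+E_1)u^1+(\partial_{p^2}+E_2)u^2.
\end{equation}
Here $E_1,E_2,E_3$ are invariant vector fields on $SO(3)$ with $[E_1,E_2]=E_3$ and cyclic permutations. The drift may describe an imposed spin or a moving support. For $a=0$ the system is not flat by \cite{MR94}. For $a\ne0$ their theorem does not apply.

\section{A necessary condition on the input distribution}

The following theorem is our main result.

\begin{thm}\label{thm:main}
Suppose that the AI-system \eqref{eq:sys} has an output $\varphi$, of any order, with defect at most $\delta$ and with $\varphi^1$ in closed form. Then
\begin{equation}\label{eq:bound}
\dim D^{(l)}\le l+2+\delta\qquad\text{for all }l\ge0.
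\end{equation}
The same holds if $\D\varphi^1$ is only proportional to a nonvanishing $1$-form whose coefficients are in closed form.
\end{thm}

The drift does not occur in \eqref{eq:bound}. If $\ell$ is the first index with $D^{(\ell)}=\overline D$, then \eqref{eq:bound} is equivalent to
\[
\delta\ \ge\ \sum_{l=0}^{\ell-1}\bigl(\dim D^{(l+1)}-\dim D^{(l)}-1\bigr).
\]
So every dimension by which the flag outgrows the chained form costs one state of internal dynamics. Example 2 below shows that equality occurs for every $\delta$. For flat outputs, the theorem has a converse.

\begin{cor}\label{cor:iff}
For the input distribution $D=\Span{b_1,b_2}$, the following are equivalent.
\begin{enumerate}
\item[(a)] On some open set there is a drift for which \eqref{eq:sys} has a flat output with one component in closed form.
\item[(b)] On some open set there is a drift for which \eqref{eq:sys} is $x$-flat.
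\item[(c)] The growth condition \eqref{eq:growth} holds.
\end{enumerate}
In particular, if $\overline D=\TX$ and \eqref{eq:sys} has a flat output with one component in closed form, then its driftless part is flat.
\end{cor}

\begin{proof}
Clearly (b) implies (a). The derived flag increases strictly until it reaches $\overline D$, so (a) implies (c) by Theorem \ref{thm:main} with $\delta=0$. If (c) holds, take the coordinates \eqref{eq:chained}. For $k=n$ put $a=0$, and $(z^1,z^2)$ is a flat output. For $k<n$ put
\[
a=\xi^2\partial_{\xi^1}+\ldots+\xi^{n-k}\partial_{\xi^{n-k-1}}+z^1\partial_{\xi^{n-k}},
\]
and $(\xi^1,z^2)$ is a flat output. The last assertion is the case $k=n$.
\end{proof}

The system constructed in this proof is linear for $k=2$ and has the triangular form of \cite{GKS20a} for $k\ge3$, in both cases up to static feedback. Hence that triangular form already exhibits every non-involutive input distribution which is compatible with a flat output in closed form.

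The inequalities \eqref{eq:bound} are automatic for $l\le1$. The first nontrivial one fails for generic input vector fields as soon as $n\ge5$. For $(x,u)$-flat systems we can prove it without the closed form assumption.

\begin{thm}\label{thm:xu}
Suppose that \eqref{eq:sys} has a flat output whose first component is an arbitrary smooth function of $x$ and $u$. Then $\dim D^{(2)}\le4$. In particular, \eqref{eq:growth} holds if in addition $\dim\overline D\le5$.
\end{thm}

Theorem \ref{thm:main} is proved in Section \ref{se:proof} and Theorem \ref{thm:xu} in Appendix \ref{ap}. The idea behind Theorem \ref{thm:main} is that the drift is negligible along very fast trajectories. However, one cannot simply pass to the limit in the output. Already for $\dot x=u$, the flat output $(x^1,x^2+u^1)$ has the leading terms $(x^1,u^1)$, which are differentially dependent. We therefore take limits of three sequences of codistributions associated with $\varphi$. The limits need not come from an output, but they keep their integrability and satisfy the same dimension bounds. This turns out to be enough to bound the derived flag.

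The use of a degeneration is borrowed from algebraic geometry, where ruledness of varieties is known to survive specialization \citep{Matsusaka68}. Descending a Liouvillian tower by series expansion is a standard device, see e.g.\ \cite{Singer92}. The sequences $F_i$ and $I_i$ below are versions, relative to one output component, of constructions in \cite{ABMP95} and \cite{Marino86}.

\subsection{Determining flat outputs}

If the input vector fields are bracket generating, the same limit also locates all $x$-flat outputs.

\begin{prop}\label{prop:x}
Let $\overline D=\TX$ and $n\ge3$. Every flat output $\varphi(x)$ of \eqref{eq:sys} is also a flat output of the driftless part, and therefore satisfies \eqref{eq:LR}.
\end{prop}

The proof is given in Appendix \ref{ap}. Whatever the drift, both components are thus functions of the three first integrals of $\C{D^{(n-3)}}$. These are the candidates produced by the procedure of \cite{GKS24}. That procedure can miss flat outputs in general \citep{HGS25}. By Proposition \ref{prop:x}, it misses no $x$-flat output if $\overline D=\TX$.

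\subsection{Remarks and limitations}

\emph{Other two-input systems.} By the ruled manifold criterion, a flat system $\dot x=f(x,u^1,u^2)$ can be written, at generic points and in suitable inputs, as $\dot x=a(x,w^1)+b(x,w^1)w^2$. Prolonging $w^1$ gives an AI-system with $D=\Span{\partial_{w^1},b}$, to which Theorem \ref{thm:main} applies. The component $\varphi^1$ may then depend arbitrarily on $x$ and $w^1$. Likewise, integrator chains of equal length at the two inputs of an AI-system may be removed before the theorem is applied. The states of these chains then count as inputs and input derivatives in Definition \ref{def:closed}.

\emph{The condition is not sufficient for a given drift.} The system $\dot x^1=u^1$, $\dot x^2=u^2$, $\dot x^3=(x^1)^2+(x^2)^2$ has an involutive input distribution, and so does the system obtained by appending $\dot x^4=x^1$, $\dot x^5=x^2$. The latter is not flat, by the ruled manifold criterion applied with $x^1,x^2$ as inputs.

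\emph{Two inputs are essential.} The system
\[
\dot x^1=u^1,\quad\dot x^2=x^3u^1,\quad\dot x^3=x^4u^1,\quad\dot x^4=u^2,\quad
\dot x^5=(x^4)^2u^1+x^6,\quad\dot x^6=u^3
\]
has the flat output $(x^1,x^2,x^5)$. Its derived flag has the dimensions $3,4,6$, and this output is not flat for the driftless part.

\emph{The closed form assumption.} It is needed only because a local output need not be defined for fast trajectories. We do not know whether Theorem \ref{thm:main} holds for all smooth outputs.

\subsection{Proof of Theorem \ref{thm:main}}\label{se:proof}

The proof has five steps. Let $\alpha$ be a nonvanishing $1$-form which is proportional to $\D\varphi^1$ and has coefficients in closed form. Let $t_1,\ldots,t_s$ be a sequence as in Definition \ref{def:closed} which contains these coefficients. If $\varphi^1$ itself is in closed form, we instead take a sequence ending with $\varphi^1$ and put $\alpha=\D\varphi^1$.

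\paragraph{Step 1: A field of coefficients.}
Consider the components of $a,b_1,b_2,\varphi,\zeta,\alpha$, the coefficients in \eqref{eq:rel}, the functions $t_i$, and the functions of $x$ which occur in their definition. For large $q$, all of them are defined on one open subset of the $(x,u,\ldots,u_q)$-space. Together with the coordinates and all partial derivatives, they generate a countable ring over $\mathbb Q$.

The boundary of the zero set of a continuous function is closed and nowhere dense. By Baire's theorem, there is therefore a point at which every element of this ring is either nonzero or vanishes on a neighborhood. The quotients of the germs at this point form a field. Let $\Bbbk$ be its subfield of germs which depend only on $x$. Let $\mathbb K$ be obtained from the whole field by adjoining $u_{q+1},u_{q+2},\ldots$ as indeterminates. We have the subfields
\[
K_0=\Bbbk(u,u_1,\ldots),\qquad K_i=K_{i-1}(t_i)\subset\mathbb K,\quad i=1,\ldots,s.
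\]
They are closed under partial derivatives, and $\alpha$ has coefficients in $K_s$. Each $D^{(l)}$ is spanned by vector fields with coefficients in $\Bbbk$, and its dimension over $\Bbbk$ is its dimension as a distribution.

All fields $K$ below contain $K_0$ and carry commuting partial derivatives with respect to $x,u,u_1,\ldots$ Each element has only finitely many nonzero first partial derivatives. These derivations extend uniquely to the algebraic closure $\overline K$. We write $\Omega$ for the $K$-vector space with basis $\D x,\D u,\D u_1,\ldots$ Exterior derivatives and Lie derivatives are given by the usual formulas. A subspace $S\subset\Omega$ is called \emph{integrable} if $\D\beta\in S\wedge\Omega$ for all $\beta\in S$. From here on, the proof is algebraic.

\begin{defn}\label{def:conf}
Let $w$ be a vector field with coefficients in $K$. A \emph{$\delta$-configuration} for $w$ over $K$ consists of subspaces
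\[
A_0\subset A_1\subset\ldots,\qquad F_0\supset F_1\supset\ldots,\qquad I_0\supset I_1\supset\ldots
\]
of $\Omega$ such that, with $A=\bigcup_rA_r$, the following hold for all $r,i\ge0$.
\begin{enumerate}
\item[(C1)] $A_r$ is integrable, $\dim A_r=r+1$ and $\Lie_wA_r\subset A_{r+1}$.
\item[(C2)] $H_0\subset F_0$, $A\subset F_i$ and $\dim F_0/A<\infty$.
\item[(C3)] $\dim F_i/F_{i+1}\le1$ and $\Lie_wF_{i+1}\subset F_i$.
\item[(C4)] $I_i$ is integrable, $I_i\subset F_i$, $\dim F_i/I_i\le\delta$ and $\Lie_wI_{i+1}\subset I_i$.
\end{enumerate}
\end{defn}

These properties persist if the field is enlarged, or if $w$ is multiplied by a nonzero constant.

\paragraph{Step 2: The configuration of an output.}

\begin{lem}\label{lem:exist}
There is a $\delta$-configuration for $v$ over $K_s$.
\end{lem}

\begin{proof}
Write $\Lie=\Lie_v$. Over $\mathbb K$, let $B=\Span{\D\varphi_r:r\ge0}$. By \eqref{eq:rel} and its time derivatives, there is an $r_0$ with
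\[
H_l\subset\Span{\D\zeta,\D\varphi,\ldots,\D\varphi_{r_0+l}}\qquad\text{for all }l.
\]
Hence $B$ has codimension at most $\delta$ in $\Omega$. Moreover, the forms $\D\varphi^j_r$ are linearly independent. Indeed, a relation and its derivatives would give $\dim\Span{\D\varphi,\ldots,\D\varphi_r}\le r+\mathrm{const}$, which contradicts $\dim H_l=n+2l$.

Put $A_r=\Span{\alpha,\Lie\alpha,\ldots,\Lie^r\alpha}$. Over $\mathbb K$ this equals $\Span{\D\varphi^1,\ldots,\D\varphi^1_r}$, which gives (C1). Since $A$ is infinite-dimensional, \eqref{eq:H} shows that it contains a form in $H_{p+1}\setminus H_p$ for every large $p$. Fix such a $p$ with $\D\varphi^2\in H_p$, and define
\[
F_{-1}=A+H_{p+1},\qquad F_0=A+H_p,\qquad F_{i+1}=\{\beta\in F_i:\Lie\beta\in F_i\}\quad(i\ge0).
\]
Then $\dim F_{-1}/F_0\le1$, and $\Lie$ induces injective linear maps $F_i/F_{i+1}\to F_{i-1}/F_i$. This gives (C3). Property (C2) holds because $\Lie A\subset A$.

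Let $I_0=F_0$, which is integrable. Let $I_{i+1}$ be the largest integrable subspace of $\{\beta\in I_i:\Lie\beta\in I_i\}$. It contains $A$, and it is found by iterating the operation
\[
S\mapsto\{\beta\in S:\D\beta\in S\wedge\Omega\}.
\]
The iteration stops because $\dim F_0/A<\infty$. By induction, $I_i\subset F_i$. All these operations are kernels of linear maps, so they commute with the extension from $K_s$ to $\mathbb K$. It remains to prove $\dim F_i/I_i\le\delta$, and we may do so over $\mathbb K$.

Put $B_j=A+\Span{\D\varphi^2_r:0\le r<j}$, so that $B_j=A$ for $j\le0$. Let $j\ge1$ now be the first index with $\D\varphi^2_j\notin F_0$. Then $\D\varphi^2_j$ spans $F_{-1}/F_0$, and by differentiation
\[
F_0+\Span{\D\varphi^2_j,\ldots,\D\varphi^2_{j+r}}=A+H_{p+r+1},\qquad r\ge0.
\]
These spaces increase strictly. Otherwise one of them would be invariant under $\Lie$ and equal to $\Omega$, although $A$ has infinite codimension. Hence $F_0\cap B=B_j$. Induction on $i$ now gives $F_i\cap B=B_{j-i}$. It also gives $B_{j-i}\subset I_i$, since these spaces are integrable and $\Lie B_{j-i-1}\subset B_{j-i}$. Therefore
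\[
\dim F_i/I_i\le\dim F_i/(F_i\cap B)\le\dim\Omega/B\le\delta.\qedhere
\]
\end{proof}

\paragraph{Step 3: Limits of configurations.}
Let $K$ be algebraically closed and let $t$ be transcendental over $K$. Assume that each partial derivative $\partial$ satisfies $\partial t=c+c't$ for some $c,c'\in K$. Put $K'=\overline{K(t)}$. By Puiseux's theorem, $K'$ embeds into the field of series $f=\sum_{\rho\le\rho_0}f_\rho t^\rho$, where $f_\rho\in K$ and the exponents are rational with a common denominator. Termwise differentiation,
\begin{equation}\label{eq:term}
\partial(f_\rho t^\rho)=(\partial f_\rho+\rho c'f_\rho)\,t^\rho+\rho cf_\rho\,t^{\rho-1},
\end{equation}
extends the derivation of $K(t)$. It thus agrees with the derivation of $K'$.

Call $f\in K'$ \emph{bounded} if no positive exponent occurs, and then put $\lim f=f_0$. The map $\lim$ is a ring homomorphism. By \eqref{eq:term}, partial derivatives of bounded elements are bounded, and they commute with $\lim$. Forms and vector fields are treated coefficientwise. For a subspace $S$ over $K'$, let $\lim S$ be the $K$-space of the limits of its bounded elements.

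\begin{lem}\label{lem:limit}
Let $w$ be a bounded vector field over $K'$. The limit of a $\delta$-configuration for $w$ over $K'$ is a $\delta$-configuration for $\lim w$ over $K$.
\end{lem}

\begin{proof}
The operation $\lim$ preserves inclusions and increasing unions, and it leaves $H_0$ unchanged. We check the remaining properties.

\emph{Dimension.} Let $S\neq0$ be finite-dimensional. Divide a nonzero element of $S$ by one of its coefficients of highest degree in $t$. The result is bounded and has a coefficient equal to $1$. Continue with the subspace of $S$ on which this coefficient vanishes. We obtain a bounded basis whose coefficient matrix has a unitriangular maximal minor. Its limit is linearly independent, and every bounded element of $S$ is a combination of this basis with bounded coefficients. Hence $\dim\lim S=\dim S$.

\emph{Codimension.} Let $S'\subset S$ have codimension at most $m$. By the preceding paragraph, $\lim(S'\cap H_l)$ has codimension at most $m$ in $\lim(S\cap H_l)$. Taking the union over $l$, the same holds for $\lim S'\subset\lim S$.

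\emph{Integrability.} Let $S$ be integrable and let $\beta\in S$ be bounded. Then $\D\beta\in S'\wedge\Omega$ for a finite-dimensional subspace $S'\subset S$. For a basis $\theta^1,\ldots,\theta^m$ of $S'$ as above, we have $\D\beta\wedge\theta^1\wedge\ldots\wedge\theta^m=0$. This identity passes to the limit, and the forms $\lim\theta^i$ are independent. Thus $\D\lim\beta\in(\lim S')\wedge\Omega$.

\emph{Lie derivatives.} If $\beta$ is bounded, then so is $\Lie_w\beta$, and its limit is $\Lie_{\lim w}\lim\beta$.
\end{proof}

\paragraph{Step 4: Removing the drift.}
By Lemma \ref{lem:exist}, there is a $\delta$-configuration for $v$ over $\overline K_s$. If $t_i$ is algebraic over $K_{i-1}$, then $\overline K_i=\overline K_{i-1}$. Otherwise $t_i$ is of type (ii) or (iii), and Lemma \ref{lem:limit} applies with $K=\overline K_{i-1}$ and $t=t_i$. The coefficients of $v$ lie in $K_0$, so $\lim v=v$. After $s$ such steps we have a $\delta$-configuration for $v$ over $\overline K_0$.

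Now adjoin a new transcendental $t$ with $\D t=0$, and regard this configuration over $K'=\overline{K_0(t)}$. Speeding up all trajectories by the factor $t$ corresponds to the automorphism $\sigma$ of $K_0(t)$ which fixes $\Bbbk(t)$ and satisfies
\begin{equation}\label{eq:sigma}
\sigma(u_r)=t^{r+1}u_r,\qquad r\ge0.
\end{equation}
Extend $\sigma$ to $K'$, and extend it to forms by $\sigma(\D x)=\D x$ and $\sigma(\D u_r)=t^{r+1}\D u_r$. Then
\[
\sigma\circ\D=\D\circ\sigma,\qquad\sigma\circ\Lie_v=t\,\Lie_{v_0+a/t}\circ\sigma.
\]
These identities are immediate on $K_0(t)$. They hold on $K'$ because derivations extend uniquely to algebraic extensions, and hence they hold on forms. So the image of our configuration under $\sigma$ is a $\delta$-configuration for $v_0+a/t$. One more application of Lemma \ref{lem:limit} yields a $\delta$-configuration for $v_0$ over $\overline K_0$.

\paragraph{Step 5: Configurations of the driftless part.}
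The following lemma completes the proof of Theorem \ref{thm:main}.

\begin{lem}\label{lem:driftless}
If there is a $\delta$-configuration for $v_0$ over a field $K\supset K_0$, then \eqref{eq:bound} holds.
\end{lem}

\begin{proof}
Write $\Lie=\Lie_{v_0}$ and let
\[
N=\{\beta\in H_0:\beta(v_0)=0\}.
\]
Then $\dim N=n-1$, and $N=D^\perp\oplus\Span\eta$ for some form $\eta$. From
\[
\Lie(\beta_i\D x^i)\equiv\beta(b_1)\D u^1+\beta(b_2)\D u^2\mod H_0,\qquad(\Lie\beta)(v_0)=\Lie(\beta(v_0))
\]
we get $\Lie D^\perp\subset N$. Put
\[
M_l=N+\Span{\Lie\eta,\ldots,\Lie^l\eta},\qquad M=\bigcup_lM_l.
\]
Then $M_l+\Lie M_l=M_{l+1}$. So $M$ is the smallest $\Lie$-invariant subspace which contains $N$, and it annihilates $v_0$.

Choose $\tau\in H_0\setminus N$. By \eqref{eq:H}, the space $H_l$ is spanned by $M_l$ and $\tau,\Lie\tau,\ldots,\Lie^l\tau$. Since $\dim H_l=n+2l$, there are no relations among these generators. Thus $\dim M_l=n-1+l$, and the forms $\Lie^r\tau$, $r\ge0$, are a basis of $\Omega/M$. Looking at the highest derivative of $\eta$ or of $\tau$ which occurs, we obtain two facts:
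\begin{itemize}
\item if $\beta\in M\setminus N$, then $\beta,\Lie\beta,\Lie^2\beta,\ldots$ are independent elements of $M$;
\item if $\theta\notin M$, then $\theta,\Lie\theta,\Lie^2\theta,\ldots$ are independent modulo $M$.
\end{itemize}

\emph{(1) $A$ is not contained in $M$.} Otherwise $A_n$ annihilates $v_0$. Since $A_n$ is integrable, Cartan's formula then gives $\Lie\theta=\D\theta(v_0,\cdot)\in A_n$ for all $\theta\in A_n$. By \eqref{eq:H}, a finite-dimensional invariant subspace lies in $H_0$. This contradicts $\dim A_n=n+1$.

\emph{(2) No $F_i$ which contains $N$ is invariant under $\Lie$.} Otherwise $M\subset F_i\subset F_0$. By (C2), $A\cap M$ then has finite codimension in $M$, so it contains a form $\beta\notin N$. By (1), there is also a form $\theta\in A\setminus M$. Choose $r_0$ with $\beta,\theta\in A_{r_0}$. The two facts above give $\dim A_{r_0+r}\ge2(r+1)$ for all $r$, contradicting (C1).

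\emph{(3) There is an index $i$ with $F_i\cap N=D^\perp$.} By (C2), the sequence $F_0\supset F_1\supset\ldots$ becomes constant. By (C3), its final member is invariant, so by (2) it does not contain $N$. Let $i\ge1$ be the first index with $N\not\subset F_i$. By (2), the space $\{\beta\in F_{i-1}:\Lie\beta\in F_{i-1}\}$ is a proper subspace of $F_{i-1}$. By (C3), it equals $F_i$. It contains $D^\perp$, because $\Lie D^\perp\subset N\subset F_{i-1}$. As $D^\perp$ has codimension one in $N$, the claim follows.

With this index, put $Q_l=I_{i+l}\cap N$. The codimension of $I_{i+l}$ in $F_i$ is at most $l+\delta$. Hence
\begin{equation}\label{eq:Q}
Q_l\subset D^\perp,\qquad\dim Q_l\ge n-2-l-\delta.
\end{equation}

\emph{(4) $Q_l$ annihilates $D^{(l)}$.} This holds for $l=0$. Assume it for some $l$, and put $E=D^{(l)}$. Let $G$ be the annihilator of $I_{i+l}$ in the dual space of $\Omega$, and let $\widehat G=G+\Span{v_0}$. The forms in $H_0$ which annihilate $\widehat G$ are exactly those of $Q_l$. Since $Q_l\subset E^\perp$, every vector field in $E$ is the restriction to $H_0$ of an element of $\widehat G$.

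Let $\beta\in Q_{l+1}$. Since $\beta\in I_{i+l}$ and $I_{i+l}$ is integrable, $\D\beta$ vanishes on $G\times G$. Since $\beta(v_0)=0$, we also have $\D\beta(v_0,\cdot)=\Lie\beta\in I_{i+l}$. Therefore $\D\beta$ vanishes on $\widehat G\times\widehat G$.

Because $Q_{l+1}\subset Q_l\subset E^\perp$, we can write $\beta=\sum_jc_j\omega^j$, where $c_j\in K$ and the $\omega^j$ are a basis of $E^\perp$ over $\Bbbk$. Let $Y,Y'\in E$ be vector fields over $\Bbbk$, and let $Z,Z'\in\widehat G$ restrict to them. The terms $\D c_j\wedge\omega^j$ vanish on $(Z,Z')$, and so
\[
0=\D\beta(Z,Z')=\sum_jc_j\,\D\omega^j(Y,Y')=-\beta([Y,Y']).
\]
Thus $\beta$ annihilates $D^{(l+1)}$, which proves (4).

Together, (4) and \eqref{eq:Q} give $\dim D^{(l)}\le n-\dim Q_l\le l+2+\delta$.
\end{proof}

After Step 1, the output enters only through the linear relations \eqref{eq:rel}. The proof therefore also covers the differential algebraic setting of \cite{FLMR95} over the ground field $\mathbb R$. There, $\mathbb K$ is an algebraic extension of the system field, and the defect is a transcendence degree.

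\section{Examples}

\paragraph{Example 1.}
For the rolling ball \eqref{eq:ball} we have
\[
[b_1,b_2]=E_3,\qquad[b_1,E_3]=-E_2,\qquad[b_2,E_3]=E_1,
\]
so that $\dim D^{(2)}=5$. By Theorem \ref{thm:xu}, no smooth drift makes this system $(x,u)$-flat. By Theorem \ref{thm:main}, no smooth drift admits a flat output of higher order with a component in closed form.

\paragraph{Example 2.}
Let $0\le\delta\le k-3$, and append internal dynamics to the extended chained form:
\begin{align*}
\dot z^1&=u^2,\\
\dot z^i&=z^{i+1}u^2+a^i(z^1,\ldots,z^{i+1}),&&i=2,\ldots,k-1,\\
\dot z^k&=u^1,\\
\dot\zeta^j&=(z^k)^{j+1}u^2+c^j(z,\zeta),&&j=1,\ldots,\delta.
\end{align*}
The functions $a^i$ and $c^j$ are arbitrary and smooth. The output $(z^1,z^2)$ is flat for the $z$-subsystem, so it has defect at most $\delta$.

The brackets $\mathrm{ad}_{b_1}^ib_2$ with $2\le i\le\delta+1$ span $\Span{\partial_{\zeta^1},\ldots,\partial_{\zeta^\delta}}$, and they lie in $D^{(k-2)}$. Moreover, $D^{(k-2)}$ projects onto the tangent space of the $z$-subsystem. Hence $\dim D^{(k-2)}=k+\delta$, and \eqref{eq:bound} holds with equality for $l=k-2$. So the bound is sharp for every $\delta$, and no output with a component in closed form has a smaller defect than $(z^1,z^2)$.

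\paragraph{Example 3.}
Let $b_1,b_2$ be right-invariant vector fields on a compact Lie group, and let $\mathfrak l$ be the Lie algebra which they generate. We claim that \eqref{eq:growth} implies $\dim\mathfrak l\le4$.

Suppose that \eqref{eq:growth} holds and $\dim\mathfrak l\ge5$. The distributions \eqref{eq:cauchy} are invariant and involutive, so they correspond to subalgebras. For a suitable invariant basis $g,b$ of $D$ and a constant $c$, we have
\[
\C{D^{(1)}}=\Span g,\qquad\C{D^{(2)}}=\Span{g,[g,b]+cb}.
\]
A two-dimensional subalgebra of a compact Lie algebra is abelian, so $\mathrm{ad}_g[g,b]=-c[g,b]$. Since $\mathrm{ad}_g$ is skew-symmetric for an invariant inner product, this forces $[g,b]=0$, a contradiction.

Consequently, if $\dim\mathfrak l\ge5$, then no drift admits a flat output with a component in closed form. This applies to the propagator equation of every quantum system whose two control Hamiltonians generate $\mathfrak{su}(m)$ with $m\ge3$, for any free Hamiltonian.

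\section{Conclusion}

For two-input AI-systems which have a flat output with one component in closed form, the chained structure of the input distribution is necessary. It is the only restriction which the existence of such an output places on that distribution. When it fails, the derived flag bounds the dimension of the internal dynamics of all outputs with a component in closed form. Whether the closed form assumption can be dropped, beyond Theorem \ref{thm:xu}, remains open.

\appendix
\section{Supplements}\label{ap}

\begin{proof}[Proof of Theorem \ref{thm:xu}]
Let $h=\varphi^1(x,u)$. We may assume that $D$ is not involutive. By Theorem \ref{thm:main}, we may also assume $\partial_uh\ne0$. Complete $h$ by a function $w$ to a new pair of inputs, so that $\dot x=f(x,h,w)$.

Carry out Steps 1 and 2 over $\mathbb K$, with $\alpha=\D h$. This does not require a closed form. Since $\delta=0$, all $F_i$ are integrable. One of them is $A+H_0$, and its annihilator consists of the directions of $w$ and its time derivatives. The annihilators of the following members are obtained by successive brackets with $v$, and they are involutive.

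For the first of these, involutivity says that $\partial_w^2f$ is parallel to $\partial_wf$. After a change of $w$ we thus have $f=c(x,h)+w\,g(x,h)$, with $g\in D$ and $c-a\in D$. Put
\[
\lambda=\dot h,\qquad T=c+\lambda\partial_h+\dot\lambda\partial_\lambda+\ldots,\qquad g_0=g,\qquad g_{i+1}=[T,g_i].
\]
The remaining conditions say that the distributions $\Gamma_i=\Span{g_0,\ldots,g_{i-1}}$ on $\mathcal X$ are involutive, with $h,\lambda,\dot\lambda,\ldots$ regarded as parameters. The $g_i$ are polynomial in $\lambda$. As in Lemma \ref{lem:limit}, the limit of $\Gamma_i$ for $\lambda\to\infty$ is therefore involutive and has dimension at most $i$.

We have $g_1=\lambda\partial_hg+[c,g]$. If $\partial_hg$ were not parallel to $g$, the limit of $\Gamma_2$ would be $D$, which is not involutive. So, after a static feedback and a change of $w$, we have $g=b_2$ and $c=a+U(x,h)b_1$ with $\partial_hU\ne0$. Put
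\[
e=[b_1,g],\qquad\rho=\Lie_g(\partial_hU)/\partial_hU.
\]
The vector fields $g,b_1,e$ are independent, and
\begin{align*}
g_1&=[a,g]+Ue-(\Lie_gU)b_1,&\partial_hg_1&=(\partial_hU)(e-\rho b_1),\\
g_2&=\lambda\,\partial_hg_1+O(1),&g_3&=\lambda^2\,\partial_h^2g_1+O(\lambda).
\end{align*}

If $\partial_h\rho\ne0$, then $\partial_hg_1$ and $\partial_h^2g_1$ span $\Span{e,b_1}$. The limit of $\Gamma_4$ then contains $D$, and so $\dim\overline D\le4$.

If $\partial_h\rho=0$, then $\Lie_gU=\rho U+\rho_0$, where $\rho$ and $\rho_0$ depend only on $x$. With the vector fields $P=[a,g]-\rho_0b_1$ and $R=e-\rho b_1$ on $\mathcal X$, we get
\[
g_1=P+UR,\qquad[g,g_1]=[g,P]+U[g,R]+(\rho U+\rho_0)R.
\]
Involutivity of $\Gamma_2$ means that $g\wedge g_1\wedge[g,g_1]=0$. For fixed $x$, this is a polynomial identity in $U$, since $U$ ranges over an interval. Its quadratic coefficient is $g\wedge R\wedge[g,R]$. Hence $[g,R]\in D^{(1)}=\Span{g,b_1,R}$. By the Jacobi identity, $D^{(2)}=D^{(1)}+\Span{[b_1,R]}$, and this has dimension at most $4$.
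\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:x}]
Put $\psi_r=\Lie_{v_0}^r\varphi$. We first show that the forms $\D\psi^j_r$ are independent. Since $\overline D=\TX$, the function $\varphi^1$ is not a first integral of $D$. Choose a basis $f,g$ of $D$ with $\Lie_f\varphi^1=1$ and $\Lie_g\varphi^1=0$, and write the driftless part as $\dot x=f\bar u^1+g\bar u^2$. Let $p_i=\Lie_f^i\varphi^2$.

Suppose that $\Lie_gp_i=0$ for all $i$. Let $m\ge1$ be the first index for which $p_m$ is a function of $\varphi^1,p_0,\ldots,p_{m-1}$. These $m+1\ge2$ functions define a submersion which projects $D$ onto a line field. A first integral of that line field gives a first integral of $D$, which is impossible.

So there is a first index $i$ with $\Lie_gp_i\ne0$. Along the driftless part,
\[
\psi^1_1=\bar u^1,\qquad\dot p_l=p_{l+1}\bar u^1\quad(l<i),\qquad\dot p_i=p_{i+1}\bar u^1+(\Lie_gp_i)\,\bar u^2.
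\]
Thus $\bar u^1$ and $\dot p_i$ are functions of the $\psi_r$, and they form a new pair of inputs. Consequently $\dim\Span{\D\psi_0,\ldots,\D\psi_r}\ge2r-\mathrm{const}$. As in the proof of Lemma \ref{lem:exist}, this excludes any relation among the $\D\psi_r^j$.

Now let $S=\Span{\D\varphi,\ldots,\D\varphi_r}$, with $r$ so large that $H_1\subset S$. Apply the substitution \eqref{eq:sigma}. The space $\lim\sigma(S)$ has dimension $2r+2$ and contains $H_1$. It also contains the $2r+2$ independent forms
\[
\D\psi^j_l=\lim t^{-l}\sigma(\D\varphi^j_l),\qquad l\le r,\quad j=1,2.
\]
Hence $\D x,\D u\in\Span{\D\psi_0,\ldots,\D\psi_r}$. At generic points, $x$ and $u$ are therefore functions of $\psi_0,\ldots,\psi_r$, so $\varphi$ is a flat output of the driftless part.
\end{proof}

\end{document}
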